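# The Exact Logarithmic Regret of Bandits with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with covariates, each decision comes with a random context, and only the outcome of the chosen action is revealed. For linear rewards, the optimal regret is known to be of order $\log T$ under margin conditions, but the existing theory of its leading constant requires finitely many contexts. We determine this constant for Gaussian rewards and *every* distribution of bounded contexts, at almost every parameter, with no margin, gap or diversity assumption. It is the sum of two terms. The first is a Graves–Lai cost for exploring the directions that optimal actions never reveal. The second is a Cramér–Rao cost for locating the decision boundaries. We prove a pointwise lower bound and match it with one policy that knows neither the horizon nor the context distribution. For smooth models we also obtain the exact minimax constant. In Woodroofe's one-armed bandit, it is half the largest hazard rate of the covariate.

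## 1 Introduction

### 1.1 Motivation

An insurer learns the cost of a contract only if it signs the contract. Its data are therefore filtered by its own decisions, and it loses money in two ways. Some classes of customers look unprofitable at every premium on offer, and it must accept a few of them to make sure. In the other classes data are plentiful, but offers close to break-even keep arriving, and a small estimation error puts some of them on the wrong side.

Both losses grow logarithmically with time, and they have been studied separately. The first is understood exactly when there are finitely many types of customers, in which case the second disappears. The second is understood up to constant factors, under assumptions that remove the first. This paper computes the smallest achievable total.

### 1.2 Model

An *action* is a pair $a=(x,b)$, made of a feature $x\in\mathbb R^d$ with $|x|\le1$ and an offset $b\in[-b_{\max},b_{\max}]$. Under the unknown parameter $\theta\in\mathbb R^d$, its mean reward is $\mu_\theta(a)=b+\langle\theta,x\rangle$.

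At round $t$ the learner observes a context, which we identify with the nonempty finite set $\mathcal A_t$ of available actions. The sets $\mathcal A_t$ are i.i.d. with an arbitrary law $P$, and their size may be random and unbounded. The learner picks $a_t=(x_t,b_t)\in\mathcal A_t$ and receives
$$Y_t=\mu_\theta(a_t)+\xi_t,$$
where the $\xi_t$ are independent standard Gaussian variables. A *policy* chooses $a_t$ from the past, the set $\mathcal A_t$ and fresh randomness. Unless stated otherwise, it does not depend on the horizon.

The *gap* of an action $a$ in its set $\mathcal A$ is $\Delta_\theta(a)=\max_{a'\in\mathcal A}\mu_\theta(a')-\mu_\theta(a)$. It is 2-Lipschitz in $\theta$. The *regret* and the *value function* are
$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(a_t),\qquad V(\theta)=\mathbb E\max_{a\in\mathcal A_1}\mu_\theta(a).$$

Let $\bar a=(\bar x,\bar b)$ be drawn uniformly from $\mathcal A_1$. We assume that $\mathbb E[\bar x\bar x^\top]$ is invertible. This only discards directions of $\theta$ that affect no reward.

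### 1.3 Applicative example

Each customer belongs to one of $d$ classes and offers a bounded premium $X$. In class $j$, the premium has distribution function $F_j$ and essential supremum $s_j$, and the expected claim is $\theta_j$. The insurer either declines, which is the action $(0,0)$, or accepts, which is the action $(-e_j,X)$. For $d=1$ this is the one-armed bandit of Woodroofe [20].

Our results show that, for any $F_1,\dots,F_d$ and almost every $\theta$, the optimal regret is $(c(\theta)+o(1))\log T$ with
$$c(\theta)=\sum_{j:\,\theta_j>s_j}\frac{2}{\theta_j-s_j}+\sum_{j:\,\theta_j<s_j}\frac{F_j'(\theta_j)}{2\,(1-F_j(\theta_j))}.\tag{1}$$
A class that is never profitable costs a Lai–Robbins term. Any other class costs half the hazard rate of its premium at break-even.

### 1.4 State of the art

Woodroofe [20] and Sarkar [16] proved that the myopic rule is asymptotically optimal in Bayesian, discounted versions of the one-armed problem with a scalar parameter. Goldenshluger and Zeevi [6] studied the minimax regret of that problem, which is bounded, logarithmic or polynomial according to the mass of covariates near the boundary. In [7] they obtained the order $\log T$ for two linear arms, under a margin condition and a nondegeneracy condition. Bastani, Bayati and Khosravi [2] reached this order with a greedy rule under covariate diversity. Song and Zhou [17] found the optimal dependence on the dimension under regularity assumptions. These frequentist results leave the leading constant undetermined.

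Exact constants go back to Lai and Robbins [11] and Graves and Lai [8]. For linear rewards, they were obtained by Lattimore and Szepesvári [12] for a fixed finite action set. Hao, Lattimore and Szepesvári [9] and Tirinzoni et al. [18] extended them to finitely many contexts. These constants vanish when the optimal features span $\mathbb R^d$, and the regret is then bounded if the gaps are bounded away from zero [9, 14]. They therefore cannot account for the logarithmic lower bounds of [6, 7]. To our knowledge, no formula for general context distributions was available.

Several of our tools have known origins. The van Trees inequality was used for bandits with covariates in [6, 7]. Lower bounds that hold outside a null set of parameters go back to Le Cam [13] and Rissanen [15]. The link between greedy decisions and the curvature of a value function appears in [10]. Planned exploration, backed by a test and a fallback, is used in [12]. What we add is an argument that removes all regularity assumptions on $P$, a pointwise lower bound in which the two costs add up, and a policy that attains both at once.

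Section 2 states the lower bound. Section 3 collects the tools needed for the policy, which is presented in Section 4. Section 5 draws the consequences for optimality. Complete proofs are in the Appendix.

## 2 Lower Bound

Suppose that under $\theta$ the optimal action $a_t^*=(x_t^*,b_t^*)$ is almost surely unique. Define
$$\Sigma(\theta)=\mathbb E[x_1^*x_1^{*\top}],\qquad L(\theta)=\operatorname{range}\Sigma(\theta).$$
Optimal play reveals the component of $\theta$ in $L(\theta)$ and nothing else. Let $\Pi$ be the orthogonal projection on $L(\theta)$, and write $x^\perp=x-\Pi x$. For $L=L(\theta)$, let
$$V_L(\phi)=\mathbb E\max\{\mu_\phi(a):a=(x,b)\in\mathcal A_1,\ x\in L\}.$$
This function is finite and convex, and depends only on $\Pi\phi$. It satisfies $V_L\le V$, with equality at $\theta$.

**Definition 1.** A parameter $\theta$ is *regular* if:

- (R1) the optimal action is almost surely unique;
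- (R2) for some $r>0$, almost surely every $a=(x,b)\in\mathcal A_1$ satisfies $\Delta_\theta(a)\ge r|x^\perp|$;
- (R3) $V$ and $V_{L(\theta)}$ have second-order Taylor expansions at $\theta$.

At a regular $\theta$, let $G(\theta)\succeq0$ be the Hessian in the expansion of $V$, and let $\mathcal S$ be the support of the law of $(\bar x,\Delta_\theta(\bar a))$. A *design* is a finite family of points $(x^i,\Delta^i)\in\mathcal S$ with weights $\eta_i\ge0$. Its *cost* is $\sum_i\eta_i\Delta^i$ and its *information* is $N=\sum_i\eta_i\,x^{i\perp}(x^{i\perp})^\top$. It is *feasible* if
$$\Delta^2N\succeq 2\,x^\perp(x^\perp)^\top\quad\text{for all }(x,\Delta)\in\mathcal S.\tag{2}$$
With $\Sigma^+$ denoting the pseudo-inverse, the costs of exploration and of estimation are
$$c_{\rm exp}(\theta)=\inf\{\text{cost of a feasible design}\},\qquad c_{\rm est}(\theta)=\tfrac12\operatorname{tr}\big(G(\theta)\Sigma(\theta)^+\big).$$

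**Lemma 2.** *For every $P$, Lebesgue-almost every $\theta$ is regular. At every regular $\theta$, $c_{\rm exp}(\theta)$ is finite.*

The lower bound applies to the following class of policies. It contains the usual class, in which the condition is imposed at every parameter.

**Definition 3.** A policy is *efficient* if, for almost every $\theta$, $R_T(\theta)=o(T^\alpha)$ for all $\alpha>0$.

**Theorem 4.** *For every $P$ and every efficient policy, which may depend on $P$, almost every $\theta$ satisfies*
$$\liminf_{T\to\infty}\frac{R_T(\theta)}{\log T}\ge c_{\rm exp}(\theta)+c_{\rm est}(\theta).$$

The two terms add because the first is paid on gaps of constant size and the second on vanishing gaps. The main difficulty is to obtain the second at individual parameters, since the van Trees inequality controls only averages. We observe that the loss at round $t$ varies with $\theta$ on the scale $t^{-1/2}$. Its fluctuations at well-separated times then behave like martingale differences in the binary digits of $\theta$, and they average out almost everywhere.

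## 3 Preliminaries

### 3.1 Least squares

Suppose that some rounds are *recorded*, the decision to record being made before the reward is seen. With sums taken over the recorded rounds so far, let
$$M=I+\sum x_sx_s^\top,\qquad\tilde\theta=M^{-1}\sum x_s(Y_s-b_s).$$
The self-normalized inequality of [1] states that, with probability at least $1-e^{-y}$, at all times,
$$\|\tilde\theta-\theta\|_M\le\sqrt{2y+\log\det M}+|\theta|,\tag{3}$$
where $\|h\|_M^2=h^\top Mh$.

We also use the matrix Chernoff bound [19]. Let $w_1,\dots,w_m$ be i.i.d. vectors of norm at most one, lying in a subspace with projection $\Pi'$. If $\mathbb E[w_1w_1^\top]\succeq\lambda'\Pi'$, then
$$\mathbb P\Big(\sum_iw_iw_i^\top\succeq\tfrac12m\lambda'\Pi'\Big)\ge1-de^{-m\lambda'/8}.\tag{4}$$

### 3.2 Greedy play in a subspace

The rule $\mathrm{Greedy}(L',\theta',\delta)$ takes a subspace $L'$, a reference parameter $\theta'$ and a tolerance $\delta$. At round $t$ it computes
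$$\hat\theta_t=\Big(I+\sum_{s<t,\ x_s\in L'}x_sx_s^\top\Big)^{-1}\sum_{s<t,\ x_s\in L'}x_s(Y_s-b_s),$$
using both recorded and unrecorded rounds. It sets $\phi_t=\hat\theta_t$ if $\hat\theta_t$ is within $2\delta$ of the projection of $\theta'$ on $L'$, and $\phi_t=\theta'$ otherwise. It then maximizes $\mu_{\phi_t}$ over the available actions whose feature lies in $L'$. If there is no such action, it plays arbitrarily.

## 4 The Certified-Greedy Algorithm

Let $n_0=0$, $n_k=\lceil e^{k^2}\rceil$, $\delta_k=k^{-1/10}$ and $\varepsilon_k=k^{-1/4}$. Epoch $k$ consists of the rounds $n_{k-1}<t\le n_k$. It uses two routines.

**The test.** From the recorded rounds, compute $(M,\tilde\theta)$ and the ellipsoid
$$\mathcal C=\{\phi:\|\phi-\tilde\theta\|_M\le\sqrt2\,(k+\sqrt k)\}.$$
Let $\hat L$ be the span of the features of those actions of $\mathcal A_1,\dots,\mathcal A_{k^3}$ that are optimal in their set for every $\phi\in\mathcal C$. The test passes if, for every $\phi\in\mathcal C$:

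- (T1) the projection of $\phi-\tilde\theta$ on $\hat L$ has norm at most $\delta_k$;
- (T2) each of $\mathcal A_1,\dots,\mathcal A_{k^3}$ contains an action $a$ with feature in $\hat L$ and $\Delta_\phi(a)\le\delta_k$.

**The requests.** Given a parameter $\theta_k$ and a subspace $L_k$, list the actions $a^i=(x^i,b^i)$ of $\mathcal A_1,\dots,\mathcal A_{k^6}$. Let $z_i$ be the projection of $x^i$ on $L_k^\perp$, and let $g_i=\Delta_{\theta_k}(a^i)+4\varepsilon_k$. Solve
$$\mathrm{val}_k=\min_{\eta\ge0}\Big\{\sum_i\eta_ig_i\ :\ g_l^2\sum_i\eta_iz_iz_i^\top\succeq2z_lz_l^\top\ \text{ for all }l\Big\}.\tag{5}$$
The choice $\eta_i=2/g_i^2$ is feasible, and the minimum is attained because $g_i>0$. By Carathéodory's theorem, we may take a solution with at most $d^2+1$ positive weights.

Open $\lceil2k(1+\delta_k)\eta_i\rceil$ requests of type $i$ for each $i$. If their total number would exceed $k^2$, open none. An action $a=(x,b)$ *serves* a request of type $i$ if $|x-x^i|\le k^{-2}$ and $\Delta_{\theta_k}(a)\le g_i-\varepsilon_k$.

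> **Algorithm 1: Certified-Greedy, epoch $k$**
>
> 1. Play $\lceil\sqrt k\rceil$ rounds uniformly at random and record them.
> 2. Run the test. If it fails, play $k^4$ more uniform rounds, record them, and recompute $\tilde\theta$ and $\hat L$. Set $(\theta_k,L_k)=(\tilde\theta,\hat L)$.
> 3. Open the requests.
> 4. Until $k^4$ rounds remain: if an available action serves an open request, play it, record the round and close that request. Otherwise play $\mathrm{Greedy}(L_k,\theta_k,\delta_k)$.
> 5. Discard any open requests. Play $\mathrm{Greedy}(L_k,\theta_k,\delta_k)$ in the last $k^4$ rounds and record them.

In the first few epochs, steps are cut short when the epoch ends, and only the action sets already seen are used. This has no effect on the asymptotics.

### 4.1 Analysis

Call a round *greedy* if it is played by the rule of Section 3.2.

**Theorem 5.** *For every $P$ and every regular $\theta$, Certified-Greedy has the following two properties.*

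*(i) The rounds that are not greedy satisfy*
$$\mathbb E_\theta\sum_{t\le T}\Delta_\theta(a_t)\mathbb I\{t\text{ is not greedy}\}\le(c_{\rm exp}(\theta)+o(1))\log T.$$

*(ii) The greedy rounds satisfy*
$$\mathbb E_\theta\big[\Delta_\theta(a_t)\mathbb I\{t\text{ is greedy}\}\big]\le\frac{c_{\rm est}(\theta)+o(1)}{t}.$$

### 4.2 Sketch of proof

Only polynomially many rounds in $k$ are recorded, so the determinant in (3) is negligible compared with $k^2\approx\log t$. The ellipsoid can thus have the sharp radius and still miss $\theta$ with probability $o(1/n_k)$. It follows that $L_k=L(\theta)$ with probability $1-o(1/n_k)$.

(i) The requests of epoch $j$ cost about $2j\,c_{\rm exp}$, which sums to $k^2c_{\rm exp}$. The constraints (2) are linear in $N$, so the information bought in different epochs accumulates even if the solutions of (5) do not converge. The test then fails so rarely that step 2 has finite total cost.

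(ii) Inside $L(\theta)$, an estimation error $u$ costs at most about $\frac12u^\top Gu$. Almost all past actions are optimal, so the covariance of $u$ is about $\Sigma^+/t$.

## 5 Asymptotic Optimality

By Lemma 2 and Theorem 5, Certified-Greedy is efficient. With Theorem 4, this gives, for every $P$ and almost every $\theta$,
$$\lim_{T\to\infty}\frac{R_T(\theta)}{\log T}=c_{\rm exp}(\theta)+c_{\rm est}(\theta).$$
No efficient policy does better on a set of positive measure. With finitely many contexts, $V$ is piecewise affine, so only $c_{\rm exp}$ remains.

For smooth models the result also holds in the minimax sense, with no exceptional set and no restriction on the policies.

**Theorem 6.** *Let $\Theta$ be a nonempty compact set equal to the closure of its interior. Suppose that $V$ is $C^2$ near $\Theta$, which implies (R1) on $\Theta$, and that $\Sigma(\theta)$ is invertible on $\Theta$. Then*
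$$\lim_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{\theta\in\Theta}\frac{R_T(\theta)}{\log T}=\max_{\theta\in\Theta}\ \tfrac12\operatorname{tr}\big(\nabla^2V(\theta)\,\Sigma(\theta)^{-1}\big).$$
*The infimum may include policies that know $T$, $P$ and $\Theta$. Certified-Greedy attains the limit.*

**The example of Section 1.3.** Let $p_j>0$ be the frequency of class $j$. Then $V(\theta)=\sum_jp_j\int(y-\theta_j)_+\,dF_j(y)$, and almost everywhere
$$G=\operatorname{diag}\big(p_jF_j'(\theta_j)\big),\qquad\Sigma=\operatorname{diag}\big(p_j(1-F_j(\theta_j))\big).$$
For each $j$ with $\theta_j>s_j$, condition (2) requires a total weight of at least $2/(\theta_j-s_j)^2$ on the feature $-e_j$. The smallest gap available for this feature is $\theta_j-s_j$. This proves (1).

For $d=1$, suppose that $F$ has a continuous density $f$ near an interval $\Theta$ on which $F<1$. Theorem 6 shows that the minimax regret of Woodroofe's problem is
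$$\Big(\max_{\theta\in\Theta}\frac{f(\theta)}{2(1-F(\theta))}+o(1)\Big)\log T.$$

**Spherical covariates.** Let the actions be $(0,0)$ and $(X,0)$, with $X$ uniform on the unit sphere and $d\ge2$. Then $V(\theta)=m_d|\theta|$ with $m_d=\mathbb E\langle e_1,X\rangle_+$, and $\Sigma=I/(2d)$ for $\theta\neq0$. Hence $c_{\rm exp}=0$ and $c_{\rm est}=d(d-1)m_d/|\theta|$.

## 6 Conclusion

For Gaussian linear bandits with i.i.d. contexts, the optimal regret at almost every parameter is $(c_{\rm exp}+c_{\rm est}+o(1))\log T$, whatever the context distribution. In particular, margin and diversity conditions are not needed for logarithmic regret outside a null set of parameters.

The results are asymptotic, and the policy, which uses exact subspace computations, is not tuned for practice. We make no claim about the constants at irregular parameters, where the polynomial rates of [6] can occur.

## A Appendix

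For $\theta$ satisfying (R1), we drop $\theta$ from the notation when no confusion can arise. Let $\Gamma_t>0$ be the smallest gap of a suboptimal action in $\mathcal A_t$, with $\Gamma_t=\infty$ if there is none. Put $\psi(\gamma)=\mathbb P(\Gamma_1\le\gamma)$, so that $\psi(\gamma)\to0$ as $\gamma\to0$.

Let $\lambda$ be the smallest positive eigenvalue of $\Sigma$, with $\lambda=1$ if $\Sigma=0$. Fix $\gamma_0>0$ with $\psi(\gamma_0)\le\lambda/2$. Since $x_1^*\in L$ almost surely,
$$\mathbb E\big[x_1^*x_1^{*\top}\mathbb I\{\Gamma_1>\gamma_0\}\big]\succeq\tfrac\lambda2\Pi.\tag{6}$$
Almost surely, every action $a=(x,b)$ of every $\mathcal A_t$ satisfies $(x,\Delta_\theta(a))\in\mathcal S$.

### A.1 Proof of Lemma 2

**(R1).** For a fixed action set, the parameters that produce a tie lie in finitely many hyperplanes. By Fubini's theorem, the set $U$ on which (R1) holds has full measure.

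**Only countably many subspaces occur.** Let $\theta,\phi\in U$ with $|\phi-\theta|\le\gamma_0/2$. On $\{\Gamma_1>\gamma_0\}$ they have the same optimal action. By (6), $\Sigma(\phi)\succeq\frac\lambda2\Pi$, and so $L(\phi)\supseteq L(\theta)$.

Hence $L(\theta)=\bigcap_{\phi\in U\cap O}L(\phi)$ for some ball $O\ni\theta$ with rational center and radius. There are countably many such balls. It therefore suffices to fix one subspace $L$ and consider the $\theta\in U$ with $L(\theta)=L$.

**(R3).** Alexandrov's theorem [3, Section 6.4] states that a finite convex function on $\mathbb R^d$ has a second-order Taylor expansion almost everywhere. Apply it to $V$ and to $V_L$.

**(R2).** There is nothing to prove if $L=\mathbb R^d$. Otherwise, consider the closed set $F=\{V=V_L\}$, which contains every $\theta$ under consideration. For $\phi\in L$, its section
$$\{v\in L^\perp:\phi+v\in F\}=\{v\in L^\perp:V(\phi+v)\le V_L(\phi)\}$$
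is convex, so its boundary is null in $L^\perp$. By Fubini's theorem, almost every $\theta\in F$ is interior to its section.

For such a $\theta$ there is $r>0$ with $V(\theta+v)=V(\theta)$ for all $v\in L^\perp$, $|v|\le r$. Now
$$\max_{a\in\mathcal A_1}\mu_{\theta+v}(a)\ge\mu_{\theta+v}(a_1^*)=\mu_\theta(a_1^*),$$
and the two sides have the same expectation. They are thus almost surely equal, which means that $\langle v,x\rangle\le\Delta_\theta(a)$ for all $a=(x,b)\in\mathcal A_1$. Taking the supremum over a countable dense set of $v$ gives (R2).

**Finiteness.** The features in $\mathcal S$ span $\mathbb R^d$. Hence some design has information $N\succeq I-\Pi$. Let $C_0>0$ bound its cost. By (R2), $\Delta\ge r|x^\perp|$ on $\mathcal S$, so multiplying its weights by $2/r^2$ makes it feasible. ∎

The spanning property also shows that any matrix satisfying (2) is positive definite on $L^\perp$.

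### A.2 Proof of Theorem 4

We bound two truncated versions of the regret and then add the bounds. At a regular $\theta$, put $C_1=C_0/r^2$ and $\Delta_t=\Delta_\theta(a_t)$.

**Lemma 7.** *For an efficient policy and almost every $\theta$,*
$$\liminf_{T\to\infty}\frac1{\log T}\,\mathbb E_\theta\sum_{t\le T}\min(\Delta_t,C_1\Delta_t^2)\ge c_{\rm exp}(\theta).$$

*Proof.* The claim is trivial when $L=\mathbb R^d$. There are countably many possible subspaces $L$. By Fubini's theorem, we may therefore assume that $\theta$ is regular, and that the regret is $o(T^\alpha)$ for all $\alpha>0$ both at $\theta$ and at $\theta+v$ for almost every $v\in L^\perp$. Define
$$N_T=\frac{\mathbb E_\theta\sum_{t\le T}x_t^\perp(x_t^\perp)^\top}{\log T},\qquad c_T=\frac{\mathbb E_\theta\sum_{t\le T}\min(\Delta_t,C_1\Delta_t^2)}{\log T}.$$
Take a subsequence along which $c_T$ tends to its lower limit, which we may assume finite. We have $|x_t^\perp|^2\le\min(\Delta_t/r,\Delta_t^2/r^2)$, so $N_T$ is bounded along it. Pass to a further subsequence on which $N_T\to N$.

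*The matrix $N$ satisfies (2).* Take $v\in L^\perp$ in the full-measure set above, with $\langle v,x\rangle>\Delta$ for some $(x,\Delta)\in\mathcal S$. With positive probability, $a_1^*$ is then suboptimal under $\theta+v$. So there are $p,\gamma>0$ such that, with probability $p$, every $a\in\mathcal A_1$ satisfies $\Delta_\theta(a)+\Delta_{\theta+v}(a)\ge\gamma$.

Let $E=\{\sum_{t\le T}\Delta_t<\gamma pT/4\}$. By Markov's inequality, $\mathbb P_\theta(E)\to1$. On $E$, either fewer than $pT/2$ action sets have the property above, or $\sum_{t\le T}\Delta_{\theta+v}(a_t)\ge\gamma pT/4$. Hence
$$\mathbb P_{\theta+v}(E)\le e^{-pT/8}+\frac{4R_T(\theta+v)}{\gamma pT}\le T^{-1+o(1)}.$$
The chain rule and the data-processing inequality for the Kullback–Leibler divergence, used as in [4], give
$$\tfrac12\mathbb E_\theta\sum_{t\le T}\langle v,x_t\rangle^2\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_{\theta+v}(E)}-\log2.$$
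Thus $v^\top Nv\ge2$. By density, this holds for every $v\in L^\perp$ such that $\langle v,x\rangle>\Delta$ for some $(x,\Delta)\in\mathcal S$. Rescaling $v$ gives (2).

*Comparison with designs.* Let $\mathcal K$ be the convex cone of pairs $(N',c')$ such that some design has information $\succeq N'$ and cost at most $c'$. For $(x,\Delta)\in\mathcal S$, it contains $\big(x^\perp(x^\perp)^\top,\min(\Delta,C_1\Delta^2)\big)$. Indeed, one may use either the point itself, or the design of cost at most $C_0$ scaled by $\Delta^2/r^2$.

In finite dimension, the mean of an integrable random point of a convex set belongs to that set. So $(N_T,c_T)\in\mathcal K$. Since $N$ is positive definite on $L^\perp$, for each $\iota>0$ we eventually have $(1+\iota)N_T\succeq N$. Then $(1+\iota)c_T\ge c_{\rm exp}$. ∎

For the second bound, let $a_t'\in\mathcal A_t$ be any auxiliary decision computed from the information available at round $t$. The data are still collected by the actions $a_t$. Its conditional loss is
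$$\ell_t(\phi)=\mathbb E[\Delta_\phi(a_t')\mid\text{rounds }1,\dots,t-1]=V(\phi)-\beta_t-\langle\phi,m_t\rangle.\tag{7}$$
Here $(m_t,\beta_t)$ is the conditional mean of $a_t'$. It is a function of the history that does not involve the parameter. Note that $\ell_t(\phi)\ge0$ for *every* $\phi$.

**Lemma 8.** *For each $\epsilon\in(0,1)$ there is $J=J(\epsilon,d)>0$ with the following property. Let $Q$ be a closed cube of side $\rho$. Suppose that $|V-q|\le\omega$ on $Q$ for a quadratic function $q$ with Hessian $G\succeq0$. Suppose also that $\mathbb E_\phi\sum_{s<t}x_sx_s^\top\preceq\Lambda$ for all $\phi\in Q$. Then, for every $B'\ge d\rho^2\|G\|/2$,*
$$\frac1{|Q|}\int_Q\mathbb E_\phi[\ell_t(\phi)\wedge B']\,d\phi\ge\frac{1-\epsilon}2\operatorname{tr}\big(G(\Lambda+J\rho^{-2}I)^{-1}\big)-2\omega.$$

*Proof.* Let $\hat\phi$ be the least-norm minimizer of $q(\phi)-\beta_t-\langle\phi,m_t\rangle$ over $Q$. The minimum is at least $-\omega$, because $\ell_t\ge0$. First-order optimality gives, for $\phi\in Q$,
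$$\ell_t(\phi)\ge\tfrac12\|\phi-\hat\phi\|_G^2-2\omega.$$
The right-hand side is at most $B'$, so it is also a lower bound on $\ell_t(\phi)\wedge B'$.

Choose a smooth function $w$, compactly supported in the open unit cube, with $\int w^2=1$ and $w^2\le1/(1-\epsilon)$. Put $J=4\int|\nabla w|^2$. Rescale $w^2$ to a prior on $Q$. Its Fisher information is at most $J\rho^{-2}I$, and the uniform density on $Q$ is at least $1-\epsilon$ times the prior density.

The score of the history is $\sum_{s<t}x_s\xi_s$, which has mean zero and covariance at most $\Lambda$. Let $S$ be the gradient in $\phi$ of the joint log-density of $\phi$ and the history. Then $\mathbb E[SS^\top]\preceq\Lambda+J\rho^{-2}I$, and integration by parts gives $\mathbb E[(\hat\phi-\phi)S^\top]=I$. The matrix Cauchy–Schwarz inequality yields the van Trees bound [5]
$$\mathbb E[(\hat\phi-\phi)(\hat\phi-\phi)^\top]\succeq(\Lambda+J\rho^{-2}I)^{-1}.$$
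Taking the trace against $G$ proves the lemma. ∎

**Lemma 9.** *For an efficient policy, any auxiliary decisions and almost every $\theta$,*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\mathbb E_\theta\,\ell_t(\theta)\ge c_{\rm est}(\theta).$$

*Proof.* **Step 1: a law of large numbers in the parameter.** Fix positive integers $p,p',B$, and set
$$f_t(\phi)=\mathbb E_\phi[t\ell_t(\phi)\wedge B],\qquad H_i(\phi)=\sum_{4^i\le t<4^{i+1}}\frac{f_t(\phi)}t\in[0,3B].$$
Let $A_nH(\theta)$ be the average of $H$ over the dyadic cube of side $2^{-n}$ that contains $\theta$. On each unit dyadic cube, $A_n$ is the conditional expectation given the $n$-th dyadic $\sigma$-field.

For $i\ge p$, put $Z_i=A_{i+p'}H_i-A_{i-p}H_i$. Along each residue class modulo $p+p'$, the $Z_i$ are bounded martingale differences. Hence, for almost every $\theta$,
$$\frac1n\sum_{i=p}^nZ_i(\theta)\to0.\tag{8}$$

Fix a regular $\theta$ at which $R_T(\theta)=o(T)$ and (8) holds for all triples $(p,p',B)$. Fix $\epsilon\in(0,1)$. Choose $p$ with $J4^{-p}\le\epsilon$, and then $B\ge2d4^p\|G\|$. Below, $4^i\le t<4^{i+1}$ and $i\to\infty$.

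**Step 2: the coarse average.** Let $Q$ be the closure of the dyadic cube of side $\rho=2^{p-i}$ that contains $\theta$. Then $4^p\le t\rho^2\le4^{p+1}$. By (R3), $V$ is within $\omega=o(1/t)$ of its Taylor polynomial on $Q$.

Let $w_t=t^{-1}\#\{s<t:a_s\ne a_s^*\}$, where $a_s^*$ is optimal for $\theta$. For every $\phi$,
$$\mathbb E_\phi\sum_{s<t}x_sx_s^\top\preceq t\,(\Sigma+\mathbb E_\phi[w_t]\,I).\tag{9}$$
For every $\gamma>0$ we have $\mathbb E_\theta w_t\le\psi(\gamma)+R_t(\theta)/(\gamma t)$, so $\mathbb E_\theta w_t\to0$.

Under $\theta$, the likelihood ratio of $\phi$ to $\theta$ on the first $t-1$ rounds has second moment at most $e^{t|\phi-\theta|^2}$. For $\phi\in Q$, this is bounded independently of $i$. By the Cauchy–Schwarz inequality, $\sup_{\phi\in Q}\mathbb E_\phi w_t\to0$.

Lemma 8, with $\Lambda=t(\Sigma+\epsilon I)$ and $B'=B/t$, now gives
$$A_{i-p}f_t(\theta)\ge c_\epsilon-o(1),\qquad c_\epsilon=\frac{1-\epsilon}2\operatorname{tr}\big(G(\Sigma+2\epsilon I)^{-1}\big).\tag{10}$$

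**Step 3: the fine average.** Let $\phi=\theta+h/\sqrt t$ with $|h|\le1$, and put $C_2=\|G\|+1$. By (7), (R3) and convexity, for large $t$,
$$t\ell_t(\phi)=t\ell_t(\theta)+\langle y,h\rangle+e(h),\qquad0\le e(h)\le C_2|h|^2,$$
where $y=\sqrt t(\nabla V(\theta)-m_t)$. The left-hand side is nonnegative for every unit vector $h$, so $|y|\le t\ell_t(\theta)+C_2$. Treating separately the cases $t\ell_t(\theta)\le B$ and $t\ell_t(\theta)>B$, we get
$$t\ell_t(\phi)\wedge B\le t\ell_t(\theta)\wedge B+(B+2C_2)|h|.$$

By Pinsker's inequality, the laws of the history under $\phi$ and $\theta$ are within $|h|/2$ in total variation. Therefore $f_t(\phi)\le f_t(\theta)+2(B+C_2)|h|$. On the dyadic cube of side $2^{-i-p'}$ that contains $\theta$, we have $|h|\le\sqrt d\,2^{1-p'}$. For $p'$ large enough, it follows that
$$A_{i+p'}f_t(\theta)\le f_t(\theta)+\epsilon.\tag{11}$$

**Step 4: summation.** The sum of $1/t$ over a block tends to $\log4$. So (10) and (11) give
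$$H_i(\theta)\ge Z_i(\theta)+(c_\epsilon-\epsilon)\log4-o(1).$$
Sum over the blocks contained in $[1,T]$, and use (8) and $\mathbb E_\theta\ell_t(\theta)\ge f_t(\theta)/t$. The lower limit in the lemma is at least $c_\epsilon-\epsilon$. Finally, $(\Sigma+2\epsilon I)^{-1}\succeq\Pi(\Sigma+2\epsilon I)^{-1}\Pi\to\Sigma^+$ as $\epsilon\to0$. ∎

**End of the proof of Theorem 4.** Take a rational $\kappa>0$ and a rational point $\theta_0$. Let $a_t'=a_t$ if $\Delta_{\theta_0}(a_t)\le\kappa/2$. Otherwise, let $a_t'$ be optimal for $\theta_0$.

If $|\theta-\theta_0|\le\kappa/8$, the gaps under $\theta$ and $\theta_0$ differ by at most $\kappa/4$. In both cases, therefore, $\Delta_\theta(a_t')\le\min(\Delta_t,\kappa)$. Apply Lemma 9 to these countably many sequences of decisions. For almost every $\theta$ and all rational $\kappa>0$,
$$\liminf_{T\to\infty}\frac1{\log T}\,\mathbb E_\theta\sum_{t\le T}\min(\Delta_t,\kappa)\ge c_{\rm est}(\theta).$$
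For every $\Delta>0$,
$$\min(\Delta,C_1\Delta^2)+\min(\Delta,\kappa)\le\Delta\big(1+\min(C_1\Delta,\kappa/\Delta)\big)\le\big(1+\sqrt{C_1\kappa}\big)\Delta.$$
Adding the bound of Lemma 7 and letting $\kappa\to0$ proves the theorem. ∎

### A.3 Proof of Theorem 5

Fix a regular $\theta$. All gaps are at most $2(b_{\max}+|\theta|)$. The letters $c,C$ denote positive constants that do not depend on the epoch. At most $4k^5$ rounds are recorded by the end of epoch $k$, so $\log\det M\le d\log(1+4k^5)$ until then.

Call epoch $k$ *sound* if $L_k=L$ and $|\Pi(\theta_k-\theta)|\le\delta_k$. In a sound epoch, the greedy parameter satisfies $|\Pi(\phi_t-\theta)|\le3\delta_k$. Consequently,
$$a_t=a_t^*\quad\text{in every greedy round of a sound epoch $k$ with }\Gamma_t>6\delta_k.\tag{12}$$

Let $E_k$ be the event that the vectors $x_s^*$ with $s\le k^3$ and $\Gamma_s>\gamma_0$ span $L$. By (4) and (6), $\mathbb P(E_k^c)\le de^{-ck^3}$.

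**Lemma 10.** *For large $k$, epoch $k$ is sound with probability at least $1-2e^{-k^2-k}$.*

*Proof.* Apply (3) with $y=k^2+k$. For large $k$, its right-hand side is at most $\sqrt2(k+\sqrt k)$. So, with probability at least $1-e^{-k^2-k}$, every ellipsoid computed in epoch $k$ contains $\theta$. Assume that this event and $E_k$ both hold. An action that is optimal throughout $\mathcal C$ is then optimal for $\theta$, and so $\hat L\subseteq L$.

Suppose that the test passes. Once $\delta_k\le\gamma_0$, condition (T2) at $\phi=\theta$ forces $x_s^*\in\hat L$ whenever $s\le k^3$ and $\Gamma_s>\gamma_0$. Hence $\hat L=L$, and (T1) gives soundness.

Suppose that the test fails. The extra uniform rounds occupy a deterministic window. By (4), they give $M\succeq ck^4I$, outside an event of probability at most $de^{-ck^4}$. The new ellipsoid then has diameter at most $C/k$. For large $k$, every $a_s^*$ with $\Gamma_s>\gamma_0$ is optimal throughout it. Again $\hat L=L$, and the epoch is sound. ∎

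Call epoch $k$ *good* if it is sound, $E_k$ holds, and:

- (G1) each pair $(M,\tilde\theta)$ computed in it satisfies $\|\tilde\theta-\theta\|_M\le2k^{1/4}$ and $M\succeq ck^{3/2}I$;
- (G2) all the requests prescribed by the solution of (5) are opened and served;
- (G3) the features played in step 5 satisfy $\sum x_tx_t^\top\succeq ck^4\Pi$.

Under (G1), $|\theta_k-\theta|\le Ck^{-1/2}$. For large $k$ this gives
$$|\Delta_{\theta_k}-\Delta_\theta|\le\varepsilon_k,\qquad\Delta_\theta(a^i)\le g_i\le\Delta_\theta(a^i)+5\varepsilon_k.\tag{13}$$
In particular, an action that serves a request of type $i$ has true gap at most $g_i$.

**Lemma 11.** *Let $\iota\in(0,1]$. For large $k$, with probability at least $1-2e^{-\sqrt k}$, epoch $k$ is good and $\mathrm{val}_k\le c_{\rm exp}+\iota$.*

*Proof.* The first part of (G1) follows from (3) with $y=\sqrt k$. Every other event excluded in this proof, including the failure of soundness or of $E_k$, has probability $o(e^{-\sqrt k})$.

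The second part of (G1) follows from (4), applied to the at least $\frac23k^{3/2}$ rounds spent so far in step 1. In a sound epoch, (G3) follows from (12), (6) and (4). From now on, assume soundness and (G1).

*The value of (5).* If $L=\mathbb R^d$, the value is zero and there are no requests. Otherwise, take $\iota'>0$ and a feasible design with information $N$ and cost at most $c_{\rm exp}+\iota'$.

The matrix $N$ is positive definite on $L^\perp$. So each point of the design has a neighborhood within which it may be moved while the information stays $\succeq N/(1+\iota')$ and the cost stays at most $c_{\rm exp}+2\iota'$. By the definition of $\mathcal S$, each of these finitely many neighborhoods contains the pair $(x^i,\Delta_\theta(a^i))$ of a listed action, outside an event of probability at most $Ce^{-ck^6}$.

Move the weights to these actions and multiply them by $1+\iota'$. By (2) and (13), the result is feasible for (5), and its objective is at most $(1+\iota')(c_{\rm exp}+2\iota')+O(\varepsilon_k)$. For small $\iota'$ and large $k$, this is at most $c_{\rm exp}+\iota$.

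Since $g_i\ge4\varepsilon_k$, the number of prescribed requests is at most $k^{5/4}\mathrm{val}_k+d^2+1\le k^2$. They are therefore all opened.

*The requests are served.* Partition the bounded range of $(x,\Delta_\theta(a))$ into polynomially many cells of diameter at most $k^{-2}$. Call a cell *rare* if $\mathcal A_1$ has an action in it with probability less than $e^{-k}$. The probability that some listed action lies in a rare cell is at most $\mathrm{poly}(k)\,e^{-k}$.

Step 4 contains a deterministic window of at least $n_k/2$ rounds. By a Chernoff bound, outside an event of probability at most $e^{-k}$, every cell that is not rare is hit in at least $k^2$ of these rounds.

By (13), any action in the same cell as $a^i$ serves requests of type $i$. Suppose that such a request stayed open to the end. Then some request would have been closed in each of $k^2$ rounds. This is impossible, since at most $k^2$ were opened. ∎

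**Lemma 12.** *For large $k$, if epochs $\lceil\sqrt k\rceil,\dots,k$ are good, the test of epoch $k$ passes.*

*Proof.* Let $\phi=\theta+h$ belong to the ellipsoid being tested. Write $h=u+v$ with $u\in L$ and $v\in L^\perp$. By (G1),
$$\|h\|_M\le\sqrt2\,k+C\sqrt k,\qquad|h|\le Ck^{1/4}.$$
By (G3) for epoch $k-1$, we also have $|u|\le C/k$.

Consider an epoch $j$ with $\lceil\sqrt k\rceil\le j<k$, and a feature $x_t$ that served one of its requests, of type $i$. Then
$$|\langle x_t,h\rangle-\langle z_i,v\rangle|\le j^{-2}|h|+|u|\le Ck^{-3/4}.$$
There are at most $k^3$ such rounds, and all are recorded. Summing over the requests of these epochs, the triangle inequality in $\ell^2$ gives
$$\Big(\sum_{\text{requests}}\langle z_i,v\rangle^2\Big)^{1/2}\le\|h\|_M+Ck^{3/4}\le\sqrt2\,k\,(1+Ck^{-1/4}).\tag{14}$$

Now let $a=(x,b)\in\mathcal A_s$ with $s\le k^3$, and write $\Delta=\Delta_\theta(a)$. This action was listed in each of these epochs, because $j^6\ge k^3$. We have $\varepsilon_j\le k^{-1/8}$, $\delta_j\ge\delta_k$ and $\sum_j2j\ge k^2-3k$. So the constraints of (5), together with (13), imply
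$$\sum_{\text{requests}}\langle z_i,v\rangle^2\ge(1+\delta_k)(k^2-3k)\,\frac{2\langle x,v\rangle^2}{(\Delta+5k^{-1/8})^2}.$$
Comparison with (14) gives $|\langle x,v\rangle|\le(1-\delta_k/3)(\Delta+5k^{-1/8})$ for large $k$. Since $x_s^*\in L$,
$$\mu_\phi(a_s^*)-\mu_\phi(a)=\Delta-\langle x,v\rangle+\langle x_s^*-x,u\rangle\ge\tfrac13\delta_k\Delta-6k^{-1/8}.\tag{15}$$

Recall that $k^{-1/8}=o(\delta_k)$. By (15), $a_s^*$ is optimal throughout $\mathcal C$ whenever $\Gamma_s>\gamma_0$. On $E_k$ this gives $\hat L\supseteq L$. Also $\theta\in\mathcal C$ by (G1), so $\hat L=L$.

By (15) again, $\Delta_\phi(a_s^*)\le6k^{-1/8}\le\delta_k$ for all $s\le k^3$, which is (T2). Finally, (T1) follows from the bound $|u|\le C/k$, applied to both $\phi$ and $\tilde\theta$. ∎

**Proof of (i).** Let $T$ lie in epoch $k$, so that $\log T\ge(k-1)^2$.

Step 1 costs $O(k^{3/2})$ in total. By Lemmas 11 and 12, the test of epoch $j$ fails with probability at most $2je^{-j^{1/4}}$ for large $j$. A failure costs $O(j^4)$, so step 2 has finite expected total cost.

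On the event of Lemma 11, the requests of epoch $j$ cost at most $2j(1+\delta_j)(c_{\rm exp}+\iota)+C$. Outside that event they cost $O(j^2)$, which is summable against $2e^{-\sqrt j}$. The total is at most $(c_{\rm exp}+\iota+o(1))k^2$, and $\iota$ is arbitrary. ∎

**Proof of (ii).** *The cost of an estimation error.* For $u\in L$, let $a(u)$ maximize $\mu_{\theta+u}$ among the actions of $\mathcal A_1$ with feature in $L$, and put $\varrho(u)=\mathbb E\,\Delta_\theta(a(u))$. The function $s\mapsto\mathbb E\,\mu_{\theta+su}(a(u))$ is affine. It lies below $V_L(\theta+su)$ and touches it at $s=1$. For $\epsilon>0$, it follows that
$$\varrho(u)\le V_L(\theta)+\frac{V_L(\theta+(1+\epsilon)u)-(1+\epsilon)V_L(\theta+u)}\epsilon=\frac{1+\epsilon}2u^\top G_Lu+o(|u|^2),$$
where $G_L$ is the Hessian of $V_L$ at $\theta$. The function $V-V_L$ is nonnegative and vanishes at $\theta$, so $G_L\preceq G$. Since $\epsilon$ is arbitrary,
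$$\varrho(u)\le\tfrac12u^\top Gu+o(|u|^2).\tag{16}$$

*The design matrix.* Let $t$ lie in epoch $k$, and define
$$D_t=\sum_{s<t,\ x_s\in L}x_sx_s^\top,\qquad W_t=\sum_{s<t,\ x_s\in L}x_s\xi_s,\qquad u_t=(I+D_t)^{-1}(W_t-\Pi\theta).$$
When $L_k=L$, we have $\hat\theta_t=\Pi\theta+u_t$.

Fix $\iota\in(0,1)$. For large $t$, the interval $[\iota t,t]$ meets no epoch other than $k-1$ and $k$. Any epoch $j$ that it meets has $n_j\ge\iota t$. By Lemma 10, such an epoch is unsound with probability at most $4e^{-j}/(\iota t)=o(1/t)$.

When these epochs are sound, (12) shows that the number of suboptimal plays before round $t$ is at most
$$\iota t+6k^4+\#\{s<t:\Gamma_s\le6\delta_{k-1}\}.$$
The last count has mean $o(t)$. Apply Hoeffding's inequality to it and to the entries of $\sum_{s<t}x_s^*x_s^{*\top}$. As $\iota$ was arbitrary, we obtain
$$\mathbb P(\|D_t/t-\Sigma\|>\iota)=o(1/t)\quad\text{for every }\iota>0.$$
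In particular, since $W_t$ is a martingale,
$$\mathbb E[W_tW_t^\top]=\mathbb E D_t=t\Sigma+o(t).\tag{17}$$

*The regret of round $t$.* Take $\iota<\lambda/2$, and let
$$\Omega_t=\{\|D_t/t-\Sigma\|\le\iota,\ |W_t|\le t^{2/3}\}.$$
Each coordinate of $W_t$ is sub-Gaussian with variance proxy $t$, so $\mathbb P(\Omega_t^c)=o(1/t)$. On $\Omega_t$, for large $t$,
$$|tu_t-\Sigma^+W_t|\le C\iota|W_t|+C,\qquad|u_t|\le Ct^{-1/3}\le\delta_k,$$
where $C$ does not depend on $\iota$. If epoch $k$ is also sound, the greedy rule therefore uses $\phi_t=\Pi\theta+u_t$.

Both $\Omega_t$ and $u_t$ are determined by the past, and $\mathcal A_t$ is independent of the past. Gaps are nonnegative, so we may drop the requirement that round $t$ be greedy. By (16) and (17),
$$\mathbb E\big[\Delta_\theta(a_t)\mathbb I\{t\text{ is greedy}\}\big]\le\mathbb E[\mathbb I_{\Omega_t}\varrho(u_t)]+o(1/t)\le\frac{\frac12\operatorname{tr}(G\Sigma^+\Sigma\Sigma^+)+C\iota+o(1)}t.$$
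Since $\Sigma^+\Sigma\Sigma^+=\Sigma^+$ and $\iota$ is arbitrary, (ii) follows. ∎

### A.4 Proof of Theorem 6

The one-sided derivatives of $V$ in the directions $e$ and $-e$ add up to $\mathbb E[\max\langle e,x\rangle-\min\langle e,x\rangle]$, where the extrema are over the optimal actions. Where $V$ is differentiable, this sum is zero. The optimal feature, and hence the optimal action, is then almost surely unique.

Every $\theta\in\Theta$ is thus regular, with $L=\mathbb R^d$ and $c_{\rm exp}=0$. By dominated convergence, $\Sigma$ is continuous on $\Theta$, and hence so is $c_{\rm est}$.

**Upper bound.** When $L=\mathbb R^d$, sound epochs have no requests. The constants and the $o(\cdot)$ terms of Section A.3 then depend on $\theta$ only through:

- upper bounds on $|\theta|$ and $\|G\|$, and a lower bound on $\lambda$;
- the remainder in the Taylor expansion of $V$;
- an upper bound on $\psi$ that tends to zero at zero.

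The first two items are uniform on $\Theta$, by compactness and the $C^2$ assumption. For the third, the difference between the two largest mean rewards is 2-Lipschitz in the parameter. Hence $\psi_\phi(\gamma)\le\psi_\theta(\gamma+2|\phi-\theta|)$, and compactness gives $\sup_{\theta\in\Theta}\psi_\theta(\gamma)\to0$ as $\gamma\to0$. Theorem 5 therefore holds uniformly on $\Theta$.

**Lower bound.** By the upper bound, it is enough to consider policies, possibly depending on $T$, with $\sup_\Theta R_T\le C\log T$. For these, $\sup_\Theta R_t\le C\sqrt t$ whenever $\log^2T\le t\le T$.

Fix an interior point $\theta$ of $\Theta$ and $\epsilon\in(0,1)$. Choose $\gamma>0$ with $\psi_\theta(\gamma)\le\epsilon/2$. Let $Q_0\subset\Theta$ be a cube centered at $\theta$, of diameter at most $\gamma/4$. With $w_t$ as in (9), for all $\phi\in Q_0$, all $t\in[\log^2T,T]$ and large $T$,
$$\mathbb E_\phi w_t\le\psi_\theta(\gamma)+\frac{2R_t(\phi)}{\gamma t}\le\epsilon.$$

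Partition $Q_0$ into equal cubes whose side $\rho$ satisfies $J/\epsilon\le t\rho^2\le4J/\epsilon$. On each of them, $V$ is within $o(1/t)$ of its Taylor polynomial at the center, uniformly over the cubes. Apply Lemma 8 to each cube, with $a_t'=a_t$ and $\Lambda=t(\Sigma(\theta)+\epsilon I)$. This gives
$$\frac t{|Q_0|}\int_{Q_0}\mathbb E_\phi\Delta_\phi(a_t)\,d\phi\ge\frac{1-\epsilon}2\min_{\phi\in Q_0}\operatorname{tr}\big(G(\phi)(\Sigma(\theta)+2\epsilon I)^{-1}\big)-o(1).$$

Divide by $t$ and sum over $\log^2T\le t\le T$, where $\sum1/t=(1-o(1))\log T$. Then shrink $Q_0$ to $\theta$, and let $\epsilon\to0$. We obtain
$$\liminf_{T\to\infty}\ \inf_{\text{policies}}\ \sup_{\phi\in\Theta}\frac{R_T(\phi)}{\log T}\ge c_{\rm est}(\theta).$$
Interior points are dense in $\Theta$ and $c_{\rm est}$ is continuous, which completes the proof. ∎
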